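\documentclass[a4paper]{article}
\usepackage[top=2.8cm,bottom=3cm,left=3.2cm,right=3.2cm]{geometry}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Average Complexity of the Hungarian Algorithm,\\ with and without Edition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Hungarian algorithm in its usual shortest augmenting path form,
started from the empty assignment. Its worst-case complexity is cubic, but it is
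commonly tested on random cost matrices. We determine its average complexity, for
the linear sum assignment problem (LSAP) and for its extension with removals and
insertions (LSAPE). On an $n\times n$ matrix with independent uniform or
exponential entries, the expected number of column scans is asymptotic to
$\sqrt{\pi/6}\,n^{3/2}$, so the expected time is $\Theta(n^{5/2})$. For exponential
entries we also treat sets of different sizes. The LSAP becomes easier once the
sizes differ by more than $\sqrt n$, whereas the LSAPE becomes harder: for sizes
$n\le m$, the expected number of scans is asymptotic to
$m+\sqrt{\pi/6}\,n^{3/2}+n^2\ln(m/n)$. In particular the cubic bound is attained
on random instances with $m=2n$. Sorting the columns by insertion cost removes the
last term. The proofs identify a scan with the meeting of two paths in a random
spanning forest, whose distribution is computed exactly.
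\end{abstract}

\section{Introduction}\label{sec-intro}
Assignment problems are most often solved by the Hungarian algorithm
\cite{kuhn,munkres}, in the form which assigns one element at a time along a
shortest augmenting path \cite{bdm}. This paper is about the time that it takes on
random data. We treat together the classical problem and its extension with edit
operations, which is used to approximate the graph edit distance \cite{riesen,bb}.

\begin{problem}[LSAPE and LSAP]\label{pb-lsape}
Let $\cU=\{1,\ldots,n\}$ be a set of rows, $\cV=\{1,\ldots,m\}$ a set of columns,
and $\epsilon$ a null element. Some rows are paired with distinct columns, at a
cost $c_{i,j}\ge0$ for the pair $(i,j)$. Every other row $i$ is removed at a cost
$c_{i,\epsilon}\ge0$, and every other column $j$ is inserted at a cost
$c_{\epsilon,j}\ge0$. The linear sum assignment problem with edition (LSAPE) asks
for a choice of minimal total cost. The linear sum assignment problem (LSAP) is the
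case where $m\le n$, removals are free and insertions are forbidden.
\end{problem}
\noindent
Bougleux and Brun \cite{bb} adapted the Hungarian algorithm to the LSAPE. For
$n\le m$ their algorithm runs in $O(n^2m)$ time. It performs one search for each
column, and then one for each row which is still unassigned. Each iteration of a
search \emph{scans} one line of the cost matrix, so the running time is governed by
the total number $N$ of scans. We study this algorithm without its optional
pre-processing. On the LSAP it is the textbook method, in the version of
\cite{crouse} which is implemented in SciPy.

\begin{problem}[average complexity]\label{pb-random}
Let the costs $c_{i,j}$ and $c_{\epsilon,j}$ be independent and exponentially
distributed, with rate $1$ for substitutions and a fixed rate $\alpha\ge0$ for
insertions. The value $\alpha=0$ stands for the LSAP. When $\alpha>0$ the removal
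costs are arbitrary. Find the asymptotic value of $\E N$ as $n\to\infty$.
\end{problem}
\noindent
The optimal \emph{cost} of a random LSAP is well understood. Its mean tends to
$\pi^2/6$ \cite{aldous} and is known exactly for every size \cite{lw,nps}, and it
obeys a central limit theorem \cite{mordant}. Less is known about the work needed
to find it. The matrices $c_{i,j}=ij$ are classical hard instances \cite{machol}.
Karp \cite{karp} obtained an expected time $O(n^2\log n)$ with a modified
algorithm, which uses priority queues to avoid scanning whole lines. The smoothed
analysis of \cite{brunsch} bounds the number of augmentations in a flow problem,
while here this number is fixed and the size of the searches is at issue. For the
unmodified algorithm, the evidence on random matrices is experimental
\cite{bdm,bb}. We know of no published result which determines even the exponent.

In this paper we solve Problem~\ref{pb-random} for $\alpha=0$, $m=n-O(\sqrt n)$,
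and for $\alpha>0$, $m\ge n$. For square matrices, with or without edition,
\begin{equation}\label{eq-intro1}
\E N\sim\sqrt{\pi/6}\;n^{3/2},
\end{equation}
and the expected time is $\Theta(n^{5/2})$. This remains true for uniform costs.
For the LSAPE with any $m\ge n$,
\begin{equation}\label{eq-intro2}
\E N\sim m+\sqrt{\pi/6}\;n^{3/2}+n^2\ln(m/n).
\end{equation}
The last term disappears if the columns are first sorted by decreasing insertion
cost. For $m=2n$ this lowers the expected time from $\Theta(n^3)$ to
$\Theta(n^{5/2})$.

The difficulty is that each search conditions the costs seen by the next ones. We
avoid it by describing the scanned columns without reference to the execution: the
search for a column scans another one exactly when two paths meet in a forest which
depends on neither of them (Section~\ref{sec-scans}). For random costs this is a
weighted spanning forest with explicit weights, and its paths are loop-erased
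random walks (Section~\ref{sec-forest}). Summing their meeting probabilities gives
Eq.~\ref{eq-intro1} and Eq.~\ref{eq-intro2} (Section~\ref{sec-main}).

Several ingredients are known. The link between extreme dual solutions and marginal
costs comes from assignment markets \cite{shapley,leonard,dgs}. Changes of
variables from costs to potentials along a tree are used for the random LSAP in
\cite{mordant,atsp}, together with the matrix-tree theorem in \cite{mordant}; see
also \cite{css} for spanning trees attached to assignments. For $\alpha=0$ the
distribution of our potentials is that of \cite{nps}. The urn which describes it
for $\alpha>0$ is of the kind introduced in \cite{bcr,wastlund} to compute optimal
costs. Our study of the loop-erased walk by short blocks follows the approach of
\cite{peres}.

\section{Scans and Marginal Costs}\label{sec-scans}
In this section the costs are deterministic. We assume that the substitution costs
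and the finite insertion costs are \emph{generic}, that is, linearly independent
over the rationals. This holds almost surely in all the random models below. We
write $[k]=\{1,\ldots,k\}$ and $\cU_\epsilon=\cU\cup\{\epsilon\}$. For the LSAP,
the element $\epsilon$ is omitted everywhere.

\subsection{The algorithm}
An \emph{assignment} of a set $S\subseteq\cV$ gives to each column of $S$ an
element of $\cU_\epsilon$, no row being used twice. Its cost is the sum of the
corresponding entries; removal costs are not counted. Its \emph{sinks} are
$\epsilon$ and the unassigned rows. Let $A(S)$ be the minimal cost, and $M_S$ the
unique assignment attaining it.

Dual variables $(u,v)$ are \emph{feasible} if $u\le0$, $u_\epsilon=0$ and
$u_i+v_j\le c_{i,j}$ on $\cU_\epsilon\times\cV$. A pair is \emph{tight} if equality
holds. Feasible variables satisfy
\begin{equation}\label{eq-dual}
A(S)\ge\sum_{i\in\cU}u_i+\sum_{j\in S}v_j,
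\end{equation}
with equality if some assignment of $S$ has only tight pairs and uses every row
with $u_i<0$.

\begin{algorithm}[!t]
$u\leftarrow0$, $v\leftarrow0$, start from the empty assignment\\
\For{$k=1,\ldots,m$}{
  $SV\leftarrow\{k\}$, $SU\leftarrow\emptyset$\\
  \While{true}{
    $\delta\leftarrow\min\{c_{i,j}-u_i-v_j\mid i\in\cU_\epsilon\setminus SU,\ j\in SV\}$\\
    choose $(i,j)$ attaining $\delta$, with $i$ a sink if possible, and set
    $pred_i\leftarrow j$\\
    add $\delta$ to $v$ on $SV$, subtract $\delta$ from $u$ on $SU$\\
    \textbf{if} $i$ is a sink \textbf{then break}\\
    add $i$ to $SU$, and the column assigned to $i$ to $SV$
  }
  swap the assigned and unassigned pairs on the tree path from $k$ to $i$
}
\caption{First phase of the Hungarian algorithm.\label{algo}}
\end{algorithm}

Algorithm~\ref{algo} recalls the first phase of the algorithm of \cite{bb}. It
keeps $(u,v)$ feasible, the assigned pairs and the pairs of the search tree tight,
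and $u=0$ on the sinks. Hence it holds $M_{[k]}$ after search $k$. The columns
\emph{scanned} by a search are those of its final set $SV$, one for each iteration.
With the usual array of row minima, an iteration takes $\Theta(n)$ operations. (In
\cite{bb} the updates with $\delta=0$ are skipped; the scanned columns are the
same.)

For the LSAP the algorithm ends here. For the LSAPE, a second phase runs a
transposed search from each row left unassigned. We only need to know that such a
search makes at most $n$ scans, each in $O(n+m)$ operations.

\subsection{Conflicts between two columns}
Give each column a private copy of $\epsilon$, so that assignments become
matchings. Let $S\subseteq S'$. A component of $M_S\triangle M_{S'}$ with no column
of $S'\setminus S$ could be swapped in either matching, with opposite changes of
cost. This contradicts the uniqueness of the optima. So $M_S\triangle M_{S'}$
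consists of disjoint alternating paths, one from each column of $S'\setminus S$ to
a sink of $M_S$.

\begin{definition}[conflict]
For $j\notin S$, the path of $j$ over $S$ is $M_S\triangle M_{S\cup\{j\}}$. Two
columns outside $S$ conflict over $S$ if their paths have a row in common.
\end{definition}
\noindent
Two such paths which share a column also share the row through which they enter it.
Thus the paths are disjoint when there is no conflict. The following inequality is
due to Shapley \cite{shapley}; we need its case of equality.

\begin{lemma}\label{lem-super}
For distinct $j,k\notin S$,
\[
A(S\cup\{j,k\})+A(S)\ge A(S\cup\{j\})+A(S\cup\{k\}),
\]
and the inequality is strict if and only if $j$ and $k$ conflict over $S$.
\end{lemma}
\begin{proof}
Apply separately to $M_S$ the two paths of $M_S\triangle M_{S\cup\{j,k\}}$. This
gives assignments of $S\cup\{j\}$ and $S\cup\{k\}$ whose costs add up to the
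left-hand side. If equality holds, both are optimal, so these disjoint paths are
the paths of $j$ and $k$. Conversely, if the paths of $j$ and $k$ are disjoint,
applying both to $M_S$ proves the reverse inequality.
\end{proof}

\begin{proposition}\label{prop-scan}
After search $k$ we have $v_j=A([k])-A([k]\setminus\{j\})$ for every $j\le k$. A
column $j<k$ is scanned by search $k$ if and only if $j$ and $k$ conflict over
$[k]\setminus\{j,k\}$.
\end{proposition}
\begin{proof}
Put $\Delta_j^k=A([k])-A([k]\setminus\{j\})$. After search $k$, Eq.~\ref{eq-dual}
is an equality for $[k]$. Applied to $[k]\setminus\{j\}$ it gives
$v_j\ge\Delta_j^k$. If $j$ was scanned, swap in $M_{[k-1]}$ the tree path from $k$
to $j$. The result is an assignment of $[k]\setminus\{j\}$ with tight pairs. It
uses the same rows as $M_{[k-1]}$, hence all rows with $u_i<0$. So
$v_j=\Delta^k_j$. If $j$ was not scanned, induction and Lemma~\ref{lem-super} give
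$v_j=\Delta_j^{k-1}\le\Delta_j^k$, and equality holds again.

By Lemma~\ref{lem-super}, it remains to show that search $k$ strictly increases
$v_j$ for every scanned $j<k$. Consider, before this search, a column $l$ assigned
to a row. The only entry of column $l$ which occurs in $v_l=\Delta_l^{k-1}$ is its
assigned entry. By genericity $v_l\ne c_{i,l}$ for every sink $i$, so $l$ has no
tight pair with a sink.

Now let $(i,l)$ be the pair which ends a search of at least two iterations, and
suppose that the last $\delta$ is zero. If $l$ was already in $SV$ at the previous
update, the search would have stopped there. Otherwise $v_l$ has not changed, which
contradicts the preceding paragraph. So the last $\delta$ is positive, and it is
added to $v$ on all of $SV$.
\end{proof}

\subsection{The shortest path forest}
Fix $S$, and let $B$ be the set of sinks of $M_S$, assumed non-empty. For each
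assigned row $i$, with column $j$, draw an arc from $i$ to every other
$y\in\cU_\epsilon$, of length $c_{y,j}-c_{i,j}$. By optimality there is no negative
cycle. Let $q_y$ be the distance from $y$ to $B$. For a row $y$, this is the
increase of $A(S)$ when $y$ is made unavailable. It is zero on $B$, and by
genericity it takes distinct positive values on the assigned rows.

Shortest paths are unique. They form a forest $F$ directed towards $B$, in which
$F(i)$ denotes the successor of $i$. For a new column $l$,
\begin{equation}\label{eq-entry}
A(S\cup\{l\})-A(S)=\min_{y\in\cU_\epsilon}\,(c_{y,l}+q_y).
\end{equation}
The path of $l$ \emph{enters} the forest at the minimizing $y$, and follows it to a
sink.

\begin{lemma}\label{lem-cert}
Let $M$ be an assignment of $S$, and $F$ a spanning forest of $\cU_\epsilon$
directed towards its sinks. Let $q$ be zero on the sinks and positive elsewhere.
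Then $M$, $F$ and $q$ are the optimal assignment, its forest and its distances if
and only if there are numbers $(v_j)_{j\in S}$ such that
\[
c_{y,j}\ge v_j-q_y\qquad\text{for all }y\in\cU_\epsilon,\ j\in S,
\]
with equality for the pairs of $M$, and for $(F(i),j)$ whenever $M$ assigns $j$ to
a row $i$.
\end{lemma}
\begin{proof}
For necessity, define $v_j$ by equality on the assigned pair. If $j$ is assigned to
a row, the conditions are the shortest path equations at this row. If $j$ is
inserted, they say that moving $j$ to $y$ and shifting along $F$ does not lower the
cost. Conversely, the conditions make $(-q,v)$ a certificate of optimality for $M$
by Eq.~\ref{eq-dual}. They also show that an arc $(i,y)$ has length at least
$q_i-q_y$, with equality on $F$.
\end{proof}

\begin{example}
Take $n=m=3$, large insertion costs, and substitution costs close to
\[
\begin{pmatrix}1&2&9\\4&7&9\\9&8&3\end{pmatrix}.
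\]
Columns $1$ and $2$ conflict over $\emptyset$, since both prefer row $1$.
Accordingly, search $2$ scans column $1$. It ends with $A(\{1,2\})=6$ and
$(v_1,v_2)=(6-2,\,6-1)$. The forest of $\{1,2\}$ is $2\to1\to3$, with $q=(6,3,0)$.
Over $\{1\}$ or $\{2\}$, the path of column $3$ is the only one to use row $3$. So
search $3$ scans no earlier column, and $N=4$.
\end{example}

\section{The Forest of a Random Cost Matrix}\label{sec-forest}
From now on the costs are those of Problem~\ref{pb-random}. Constants may depend on
$\alpha$, but not on $k$ or $m$. An event holds \emph{with overwhelming
probability} if its complement has probability $n^{-\omega(1)}$.

Let $p_k$ be the probability that two given columns conflict over a given set of
$k$ other columns. The columns are exchangeable, so by Proposition~\ref{prop-scan}
the number $N_1$ of scans in the first phase satisfies
\begin{equation}\label{eq-sum}
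\E N_1=m+\sum_{k=0}^{m-2}(k+1)\,p_k.
\end{equation}

\subsection{Exact distribution}
Fix a set $S$ of $k$ columns, with $k<n$ if $\alpha=0$. Let $M_S$ have $h$ assigned
rows, $r=n-h$ unassigned rows and $d=k-h$ inserted columns. Order the distances of
the assigned rows as $q_{(1)}<\cdots<q_{(h)}$, and put $q_{(0)}=0$. The
\emph{level} $\ell(y)$ is the index for which $q_y=q_{(\ell(y))}$. Give weight
$w_y=1$ to each row and $w_\epsilon=\alpha$ to the null element. The total weight
of the levels up to $i$ is $W_i=\alpha+r+i$. Define
\[
\Phi(v)=\exp\Bigl(-\sum_{y}w_y(v-q_y)_+\Bigr),\qquad
\Phi_i=\Phi(q_{(i)}),\qquad s_i=\Phi_i-\Phi_{i+1}\quad(0\le i\le h),
\]
with $\Phi_{h+1}=0$. The $s_i$ add up to $\Phi_0=1$. Since $\Phi'=-W_i\Phi$ between
$q_{(i)}$ and the next level,
\begin{equation}\label{eq-G}
G_i\overset{\text{def.}}{=}\int_{q_{(i)}}^\infty\Phi(v)\,dv=\sum_{l=i}^h\frac{s_l}{W_l},
\qquad
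q_{(i+1)}-q_{(i)}=\frac{\ln(\Phi_i/\Phi_{i+1})}{W_i}\quad(i<h).
\end{equation}

\begin{definition}[urn]\label{def-urn}
An urn contains the elements of $\cU_\epsilon$. Make $k$ draws, with probabilities
proportional to the weights. A drawn row leaves the urn, while $\epsilon$ is put
back. Let $h$ be the number of rows drawn and $r=n-h$. For $0\le i\le h$, let $g_i$
be the number of times that $\epsilon$ is drawn while the urn holds $r+i$ rows.
\end{definition}

\begin{proposition}\label{prop-law}
The following hold.
\begin{enumerate}
\item[(a)] The pair $(h,s)$ has the distribution obtained by running the urn, and
then drawing $s$ from the Dirichlet distribution with parameters
$(1+g_0,\ldots,1+g_h)$.
\item[(b)] Given $M_S$ and $q$, the probability of a forest $F$ is proportional to
the product, over the assigned rows $i$, of
$w_{F(i)}\,G_{\max\{\ell(i),\ell(F(i))\}}$.
\item[(c)] Given the columns of $S$, a new column enters at $y$ with probability
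$w_yG_{\ell(y)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
The minimum in Eq.~\ref{eq-entry} is attained at $y$ with value $v\ge q_y$ with
density $w_y\Phi(v)$. This gives (c).

Fix $M$ and $F$. The $k+h$ entries for which Lemma~\ref{lem-cert} requires equality
are differences $v_j-q_y$. Conversely, $v$ and $q$ are integer combinations of
these entries, as one sees by following $F$ from the sinks. So this change of
variables has Jacobian $\pm1$. Each other entry satisfies its inequality with
probability $\exp(-w_y(v_j-q_y)_+)$. A column $j$ assigned to a row $i$ therefore
contributes the density $w_{F(i)}\Phi(v_j)$ on $v_j\ge\max\{q_i,q_{F(i)}\}$. An
inserted column contributes $\alpha\Phi(v_j)$ on $v_j\ge0$. After integration over
$v$, the density of $(M,F,q)$ is
\[
(\alpha G_0)^d\prod_i w_{F(i)}\,G_{\max\{\ell(i),\ell(F(i))\}}.
\]
This gives (b).

Let $\Theta_q$ be the sum over $F$ of the product. Merge the sinks into one vertex,
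and number the vertices by their levels, with weights $a_0=W_0$ and
$a_1=\cdots=a_h=1$. Then $\Theta_q$ counts spanning trees with edge weights
$a_ia_lG_{\max\{i,l\}}$. Let $\mathbf L$ be the corresponding Laplacian. By
Eq.~\ref{eq-G}, $\operatorname{diag}(a)^{-1}\mathbf L=\sum_{i\ge1}s_i\mathbf E_i$,
where $\mathbf E_i$ subtracts from a vector its $a$-weighted mean on
$\{0,\ldots,i\}$ and sets its other coordinates to zero. For the $a$-weighted
scalar product, the $\mathbf E_i$ are orthogonal projections on nested spaces of
dimensions $1,\ldots,h$. So the non-zero eigenvalues are $\Phi_1,\ldots,\Phi_h$.
Their product is the sum of the principal minors of order $h$, which by the
matrix-tree theorem equals $\Theta_q\sum_ia_i/\prod_ia_i$. Hence
\[
\Theta_q=\frac{W_0}{W_h}\prod_{i=1}^h\Phi_i.
\]
There are $n!/r!$ ways to choose the rows of levels $1,\ldots,h$, and $k!/d!$ ways
to choose their columns. The map $(q_{(i)})\mapsto(\Phi_i)$ is triangular, with
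diagonal derivatives $-W_{i-1}\Phi_i$. So the density of $(h,s)$ is
\[
\frac{n!\,k!}{r!\,d!}\,\frac{(\alpha G_0)^d}{W_1\cdots W_h}
=\sum_{g_0+\cdots+g_h=d}
\left[\prod_{i=1}^h\frac{r+i}{W_i}\prod_{i=0}^h\Bigl(\frac{\alpha}{W_i}\Bigr)^{g_i}\right]
\left[k!\prod_{i=0}^h\frac{s_i^{g_i}}{g_i!}\right],
\]
by the multinomial theorem. The first bracket is the probability of $(h,g)$ in the
urn, and the second is the Dirichlet density. This gives (a).
\end{proof}

\begin{example}
Let $\alpha=0$ and $n=m=3$. Clearly $p_0=1/3$. For $k=1$ the forest has two trees.
A new column enters the smaller one with probability $G_0=s_0/2+s_1/3$, which is
uniform on $[1/3,1/2]$. So $p_1=\E[G_0^2+(1-G_0)^2]=14/27$, and Eq.~\ref{eq-sum}
gives $\E N=118/27$.
\end{example}

Continue the draws if necessary, and let $D$ be the number of times that $\epsilon$
is drawn before the last row leaves the urn. For $\alpha=0$ we have $D=0$.
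Otherwise $D$ is a sum of independent geometric variables with means $\alpha/l$,
$l\in[n]$, and
\[
\E\Bigl(1+\frac1{2\alpha}\Bigr)^D=\prod_{l=1}^n\Bigl(1-\frac1{2l}\Bigr)^{-1}=O(\sqrt n).
\]
So $\E D^2=O(\ln^2n)$, and $D\le\ln^2n$ with overwhelming probability. Since
$r=n-k+d$, we also have
\begin{equation}\label{eq-D}
\begin{aligned}
&(n-k)_+\le r\le(n-k)_++D,\qquad g_1+\cdots+g_h\le D,\\
&r\ge1\ \Longrightarrow\ g_0\le d\le D\ \text{ and }\ k\le n+D.
\end{aligned}
\end{equation}

\subsection{Link to a random walk}
By Proposition~\ref{prop-law}(c) and Eq.~\ref{eq-G}, the entry of a new column can
be drawn in two steps. Choose an index $i$ with probability $s_i$, and then an
element of level at most $i$ in proportion to its weight. Let $\kappa$ be the
probability that two new columns conflict, given $(h,s)$ and given that both
indices are positive. (Put $\kappa=0$ if $h=0$.) A column of index $0$ enters at a
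sink. It is then in conflict with probability at most $1/r$, and never if $r=0$.
Hence
\begin{equation}\label{eq-pk}
0\le p_k-\E\bigl[(1-s_0)^2\kappa\bigr]\le2\,\E\bigl[\,s_0/r\,;\ r\ge1\bigr].
\end{equation}

The number $\kappa$ depends only on $h$ and on the normalized values
$\hat s_i=s_i/(1-s_0)$, $i\ge1$. Put $\hat s_0=0$,
$\hat\Phi_i=\sum_{l\ge i}\hat s_l$ and $\hat G_i=\sum_{l\ge i}\hat s_l/W_l$. Define
on $\cU_\epsilon$
\begin{equation}\label{eq-chain}
P(x,y)=\frac{w_y\,\hat G_{\max\{\ell(x),\ell(y)\}}}{\hat\Phi_{\ell(x)}},\qquad
\mu_y=\frac{w_y\hat\Phi_{\ell(y)}}{Z},\qquad \sigma^2=\sum_y\mu_y^2,
\end{equation}
where $Z$ makes $\mu$ a probability. Then $P$ is a transition matrix, reversible
with respect to $\mu$. Let $(X_t)$ be this Markov chain started at a sink. Its
first position $X_1$ is distributed as the entry of a column of positive index.

We use Wilson's algorithm \cite{wilson}. Start with the set $B$. Repeatedly run the
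chain from some vertex until it hits the current forest, erase its loops in
chronological order, and add the resulting path. Whatever the order of the starting
vertices, the final forest $F$ has probability proportional to
$\prod_{i\notin B}P(i,F(i))$. This is the distribution of
Proposition~\ref{prop-law}(b). So the path of the first column is the loop erasure
of $X_1,X_2,\ldots$ stopped on $B$. The path of the second is obtained from an
independent walk, stopped on $B$ or on the first path.

The next lemma says that the chain mixes in a bounded number of steps and has only
small transition probabilities. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem-env}
Let $\eta=(\ln n)^4/n$. There is a constant $C$ such that, with overwhelming
probability, either $h=0$ or
\begin{equation}\label{eq-hyp}
\frac{\mu_y}3\le P(x,y)\le\eta\ \text{ and }\ \mu_y\le\frac Cn\ \text{ for all }x,y,
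\qquad \mu_y\ge\frac1{Cn}\ \text{ for }y\in B.
\end{equation}
If $(n-k)_+/\sqrt n\to\beta<\infty$, then $\mu(B)/\sigma\to\sqrt3\,\beta$ in
probability.
\end{lemma}

\subsection{Probability of a conflict}
In the next two lemmas the chain is fixed and satisfies Eq.~\ref{eq-hyp}. In
particular $\sigma=\Theta(n^{-1/2})$. Let $\Pi$ be the matrix whose rows all equal
$\mu$. We can write $P=\frac13\Pi+\frac23Q$, where $Q$ is a transition matrix
preserving $\mu$. Therefore
\begin{equation}\label{eq-mix}
P^t-\Pi=(2/3)^t(Q^t-\Pi),\qquad |P^t(x,y)-\mu_y|\le(2/3)^{t-1}\eta\quad(t\ge1),
\end{equation}
where the second relation comes from $P^t-\Pi=(P^{t-1}-\Pi)P$.

\begin{lemma}\label{lem-visits}
For a non-empty set $T$ let $\tau_T=\min\{t\ge1\mid X_t\in T\}$. From any initial
state,
\begin{equation}\label{eq-visits}
\E\,\#\{1\le t\le\tau_T\mid X_t=y\}=\mu_y\,\E\tau_T+O(\eta).
\end{equation}
Moreover $\kappa=O\bigl(n/|B|^2+(\ln n)^4/|B|\bigr)$.
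\end{lemma}
\begin{proof}
The matrix $R=\sum_{t\ge1}(P^t-\Pi)$ has entries $O(\eta)$ and satisfies
$R-PR=P-\Pi$. So $R(X_t,y)+\sum_{l=1}^t(\mathbf 1_{X_l=y}-\mu_y)$ is a martingale.
Stopping it at $\tau_T$ gives Eq.~\ref{eq-visits}.

Take $T=B$, and call $e_y$ the left-hand side of Eq.~\ref{eq-visits}. A conflict
requires two independent walks stopped on $B$ to have a common vertex. Hence
\[
\kappa\le\sum_ye_y^2\le\E\tau_B\cdot\max_ye_y=O\bigl((\E\tau_B)^2/n+\eta\,\E\tau_B\bigr).
\]
Finally $\E\tau_B\le3/\mu(B)\le3Cn/|B|$.
\end{proof}

\begin{lemma}\label{lem-limit}
For a sequence of chains satisfying Eq.~\ref{eq-hyp} and
$\mu(B)/\sigma\to\lambda\in[0,\infty)$,
\[
\kappa\longrightarrow f(\lambda)\overset{\text{def.}}{=}\int_0^\infty z\,e^{-\lambda z-z^2/2}\,dz.
\]
\end{lemma}
\begin{proof}
The assumptions give $|B|=O(\sqrt n)$. Fix $\Lambda>0$. In the first three steps,
all times and path lengths are at most $2\Lambda/\sigma$, and all estimates are
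uniform. The sets $T$ which occur have size $O(\sqrt n)$, so $\eta|T|=O(\xi)$ with
$\xi=(\ln n)^4/\sqrt n$.

\smallskip\noindent\textit{Weight of the erased loops.}
Summing Eq.~\ref{eq-visits} over $y\in T$ gives $\mu(T)\E\tau_T=1+O(\xi)$. Summing
it over a subset $T'\subseteq T$ then gives
\begin{equation}\label{eq-hit}
\PP(X_{\tau_T}\in T')=\mu(T')/\mu(T)+O(\xi).
\end{equation}
For $y\notin T$, let $\Gamma_T(y)$ be the expected number of visits to $y$ before
$\tau_T$, starting from $y$ and counting time $0$. By Eq.~\ref{eq-visits} it equals
$1+(1+O(\xi))\mu_y/\mu(T)+O(\eta)$, so
\[
\ln\Gamma_T(y)=(1+O(\xi))\ln\frac{\mu(T\cup\{y\})}{\mu(T)}+O(\eta).
\]
Consider a path made of distinct vertices $\gamma=(y_1,\ldots,y_t)$ outside $B$,
followed by a sink. The probability that it is the loop erasure equals the
probability that the walk follows it exactly, multiplied by
$\prod_l\Gamma_{B\cup\{y_1,\ldots,y_{l-1}\}}(y_l)$ \cite[Chapter~9]{ll}. The
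logarithms telescope, and $\mu(B)\ge1/(Cn)$. So this factor is
\begin{equation}\label{eq-loops}
(1+o(1))\,\frac{\mu(B)+\mu(\gamma)}{\mu(B)}.
\end{equation}

\smallskip\noindent\textit{Walks without repetition.}
Call a step \emph{bad} if it lands in $B$ or on a vertex already visited. Let $K_t$
be the event that the first $t$ steps are not bad, and let
$Y_t=\sum_{l=1}^t\mu_{X_l}$. By Eq.~\ref{eq-mix}, the conditional mean of
$\mu_{X_{l+j}}-\sigma^2$ given the first $l$ steps is $O((2/3)^j/n)$. Hence
\begin{equation}\label{eq-lln}
\E(Y_t-\sigma^2t)^2=O(t/n^2)=O(n^{-3/2}).
\end{equation}
Cut time into blocks of $b=\lceil n^{1/4}\rceil$ steps, and let
$t\le\Lambda/\sigma$ be a multiple of $b$. Condition on a history in $K_t$. By
Eq.~\ref{eq-mix}, the expected number of bad steps in the next block is
$b(\mu(B)+Y_t)+O(\xi+b^2\eta)$; the last term covers repetitions inside the block.
Given its past, any step is bad with probability $O(\xi)$. So the expected number
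of pairs of bad steps in the block is $O(b^2\xi^2)$. The Bonferroni inequalities
and Eq.~\ref{eq-lln} give
\[
\PP(K_{t+b})=\PP(K_t)\bigl(1-b(\mu(B)+\sigma^2t)\bigr)+O\bigl(n^{-1/2}\ln^8n\bigr).
\]
There are $O(n^{1/4})$ blocks. With $z=\sigma t$ we obtain
\begin{equation}\label{eq-surv}
\PP(K_t)=e^{-\lambda z-z^2/2}+o(1).
\end{equation}

\smallskip\noindent\textit{Ending in a given block.}
Under the same conditioning, consider the event that the next block has a bad step
and that the first one lands in $B$. Its probability is at least the expected
number of visits to $B$ in the block, minus the expected number of pairs formed by
a bad step and a later visit to $B$. This is
\[
b\,\mu(B)-O\bigl(\eta|B|+b^2\xi\,\eta|B|\bigr)=(1-o(1))\,b\,\mu(B),
\]
because $\eta|B|\le C\mu(B)\ln^4n$. By Eq.~\ref{eq-lln} we may discard the
histories with $|Y_t-\sigma^2t|>n^{-5/8}$, which have probability $o(1)$. The paths
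$\gamma$ which remain have $t\le|\gamma|<t+b$ and $\mu(\gamma)/\sigma=z+o(1)$. By
Eq.~\ref{eq-loops} and Eq.~\ref{eq-surv}, the loop erasure is one of them with
probability at least
\[
\sigma b\,\bigl((\lambda+z)\,e^{-\lambda z-z^2/2}-o(1)\bigr).
\]

\smallskip\noindent\textit{Conclusion.}
These events are disjoint for different blocks, and the values of $z$ are spaced by
$\sigma b\to0$. The function $(\lambda+z)e^{-\lambda z-z^2/2}$ has integral $1$ on
$[0,\infty)$, and $\Lambda$ is arbitrary. So the lower bounds account for all the
probability in the limit. For the loop erasure, the pair
$(\sigma|\gamma|,\mu(\gamma)/\sigma)$ therefore converges in distribution to
$(z,z)$, where $z$ has this density.

Apply Eq.~\ref{eq-hit} to the second walk, with $T=B\cup\gamma$. It stops on
$\gamma$ with probability $\mu(\gamma)/(\mu(B)+\mu(\gamma))+o(1)$. It stops on the
sink which ends the first path with probability $o(1)$. Hence $\kappa$ tends to the
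mean of $z/(\lambda+z)$, which is $f(\lambda)$.
\end{proof}

\noindent
It remains to average over the chain.

\begin{proposition}\label{prop-pk}
For $k<n$,
\begin{equation}\label{eq-tail}
p_k=O\Bigl(\frac n{(n-k)^2}+\frac{\ln^4n}{n-k}\Bigr).
\end{equation}
For any sequence $k=k(n)$ such that $(n-k)_+/\sqrt n\to\beta<\infty$,
\begin{equation}\label{eq-local}
(k+1)(k+2)\,p_k\sim f(\sqrt3\,\beta)\,n^2.
\end{equation}
When $\alpha=0$ it is understood that $k\le n-2$.
\end{proposition}
\begin{proof}
Eq.~\ref{eq-tail} follows from Eq.~\ref{eq-pk} and Lemmas~\ref{lem-env}
and~\ref{lem-visits}, since $|B|\ge r\ge n-k$.

For Eq.~\ref{eq-local}, let $\nu=h+g_1+\cdots+g_h$. Given the urn, $s_0$ has the
beta distribution with parameters $(1+g_0,\nu)$, whose sum is $k+1$, and it is
independent of $\hat s$. So
\[
(k+1)(k+2)\,\E\bigl[(1-s_0)^2\kappa\bigr]=\E\bigl[\nu(\nu+1)\kappa\bigr].
\]
By Eq.~\ref{eq-D}, $\nu/n\to1$ in $L^2$. By Lemmas~\ref{lem-env}
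and~\ref{lem-limit}, the bounded variable $\kappa$ tends to $f(\sqrt3\beta)$ in
probability. So this quantity is asymptotic to $f(\sqrt3\beta)n^2$. The error term
of Eq.~\ref{eq-pk} is negligible, since Eq.~\ref{eq-D} gives
\[
(k+1)(k+2)\,\E[s_0\,;\ r\ge1]\le\E\bigl[(1+D)(n+D+2)\bigr]=O(n\ln n).\qedhere
\]
\end{proof}

\section{Average Complexity of the Hungarian Algorithm}\label{sec-main}
\subsection{Exponential costs}
We begin with the classical problem.

\begin{theorem}\label{th-lsap}
For the LSAP with exponential costs and $(n-m)/\sqrt n\to\beta\in[0,\infty)$,
\[
\E N\sim\frac{n^{3/2}}{\sqrt3}\int_0^\infty e^{-\sqrt3\,\beta z-z^2/2}\,dz.
\]
For $m=n$ this is $\sqrt{\pi/6}\;n^{3/2}$, and the expected time is
$\Theta(n^{5/2})$. For every $m<n$ we have $\E N=O(n^2/(n-m)+n\ln^5n)$.
\end{theorem}
\begin{proof}
The last bound follows from Eq.~\ref{eq-sum} and Eq.~\ref{eq-tail}. In the same
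way, the terms of Eq.~\ref{eq-sum} with $n-k>\Lambda\sqrt n$ contribute
$O(n^{3/2}/\Lambda+n\ln^5n)$. The other terms are at most $n$, and by
Eq.~\ref{eq-local} we have $(k+1)p_k/n\to f(\sqrt3x)$ whenever
$(n-k)/\sqrt n\to x$. Dominated convergence, followed by $\Lambda\to\infty$, gives
\[
\frac{\E N}{n^{3/2}}\longrightarrow\int_\beta^\infty f(\sqrt3\,x)\,dx
=\frac1{\sqrt3}\int_0^\infty e^{-\sqrt3\,\beta z-z^2/2}\,dz.\qedhere
\]
\end{proof}

\begin{theorem}\label{th-lsape}
For the LSAPE with exponential costs and fixed $\alpha>0$, uniformly in $m\ge n$,
\[
\E N=m+(1+o(1))\Bigl(\sqrt{\pi/6}\;n^{3/2}+n^2\ln\frac mn\Bigr).
\]
The expected time is $\Theta\bigl(nm+n^{5/2}+n^3\ln(m/n)\bigr)$.
\end{theorem}
\begin{proof}
As in the preceding proof, the terms $k\le n-2$ of Eq.~\ref{eq-sum} add up to
$(1+o(1))\sqrt{\pi/6}\,n^{3/2}$. Eq.~\ref{eq-local} holds with $\beta=0$ for every
sequence $k\ge n-1$, hence uniformly in such $k$. Since $f(0)=1$, the other terms
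add up to
\[
(1+o(1))\sum_{k=n-1}^{m-2}\frac{n^2}{k+2}=(1+o(1))\,n^2\ln\frac mn.
\]
By Eq.~\ref{eq-D} with $k=m$, the second phase makes $r\le D$ searches, and none
unless $m\le n+D$. On average it takes $O(n\ln n)$ scans and $O(n^2\ln n)$
operations, which is negligible.
\end{proof}
\noindent
An imbalance between the two sets thus has opposite effects on the two problems. In
the LSAP, spare rows are sinks. When there are many more than $\sqrt n$ of them,
two paths rarely meet. In the LSAPE, the additional columns arrive when almost no
row is left. Two paths then meet with probability close to $1$, unless one of the
two columns is inserted at once.

\subsection{Other distributions}
The random matrices tested in \cite{bb} are uniform. To treat them we show that
only very small entries matter. Put $\zeta=n^{-9/10}$.

\begin{lemma}\label{lem-small}
For exponential costs and a fixed set of $n-1$ columns, $\max_yq_y<\zeta/2$ with
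overwhelming probability. Consequently, with overwhelming probability, every $v_j$
stays below $\zeta$ during the first $n$ searches.
\end{lemma}
\begin{proof}
Let $k=n-1$, and let $1=U_0>U_1>\cdots>U_k>U_{k+1}=0$ be obtained by sorting $k$
uniform points. The vector $s$ of Proposition~\ref{prop-law}(a) can be formed by
grouping consecutive spacings. The spacing $U_p-U_{p+1}$ goes to the index $i$ such
that the urn holds $r+i$ rows after $k-p$ draws, and then $W_i\ge p+1$. Also
$\ln(U_p/U_{p+1})=E_p/(k-p)$ for $p<k$, where the $E_p$ are exponential with rate
$1$. By Eq.~\ref{eq-G},
\[
\max_yq_y\le\sum_{p=0}^{n-2}\frac{E_p}{(p+1)(n-1-p)}=O\Bigl(\frac{\ln n}n\max_pE_p\Bigr).
\]
This proves the first claim. With overwhelming probability it holds for all the
sets $[n]\setminus\{j\}$, and $\min_{i\in\cU}c_{i,j}<\zeta/2$ for all $j\le n$. By
Proposition~\ref{prop-scan} and Eq.~\ref{eq-entry}, $v_j<\zeta$ after search $n$.
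Finally, $v_j$ never decreases in the first phase.
\end{proof}

\begin{theorem}\label{th-univ}
Let $m=n$, and let the costs be independent with a common density $\varphi$ on
$[0,\infty)$, such that $\varphi(0)>0$ and $\varphi(x)=\varphi(0)+O(x)$ near $0$.
Then $\E N\sim\sqrt{\pi/6}\;n^{3/2}$, both for the LSAP and for the LSAPE.
\end{theorem}
\begin{proof}
Rescale the costs so that $\varphi(0)=1$. Let $\PP'$ be their distribution, and
$\PP$ the exponential model with $\alpha=0$ for the LSAP and $\alpha=1$ for the
LSAPE. Truncate every entry used by the first phase at $\zeta$. The squared
Hellinger distance between the two distributions of a truncated entry is
$O(\zeta^3)$. It is subadditive over independent entries, so for the truncated
matrices it is $H^2=O(n^2\zeta^3)=O(n^{-7/10})$. Any event $K$ determined by the
truncated matrix satisfies $|\sqrt{\PP'(K)}-\sqrt{\PP(K)}|\le H$, hence
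\begin{equation}\label{eq-hell}
|\PP'(K)-\PP(K)|\le2H\sqrt{\PP(K)}+H^2.
\end{equation}
Let $\cG$ be the event that the first phase keeps all $v_j$ below $\zeta$ and
leaves at most $\ln^2n$ rows unassigned. Since $u\le0$, an entry of value at least
$\zeta$ cannot become tight before some $v_j$ reaches $\zeta$. So the truncated
matrix determines $\cG$, and on $\cG$ it determines the first phase.

By Lemma~\ref{lem-small} and Eq.~\ref{eq-D}, $\cG$ has overwhelming probability
under $\PP$. By Eq.~\ref{eq-hell} it fails with probability $O(n^{-7/10})$ under
$\PP'$. As $N=O(n^2)$, its complement contributes $O(n^{13/10})$ to either mean. On
$\cG$ the second phase contributes $O(n\ln^2n)$.

For $j<k$, let $K_{j,k}$ be the event that $\cG$ holds and search $k$ scans $j$. We
know that $\sum\PP(K_{j,k})=O(n^{3/2})$. By Eq.~\ref{eq-hell} and the
Cauchy--Schwarz inequality,
\[
\sum_{j<k}|\PP'(K_{j,k})-\PP(K_{j,k})|=O\bigl(Hn^{7/4}+H^2n^2\bigr)=O(n^{7/5}).
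\]
So the two means of $N$ differ by $o(n^{3/2})$.
\end{proof}

\subsection{Sorting the columns}
The term $n^2\ln(m/n)$ in Theorem~\ref{th-lsape} is due to late columns which
compete with earlier ones for the rows. It can be avoided by treating first the
columns which are most expensive to insert.

\begin{theorem}\label{th-sort}
In the setting of Theorem~\ref{th-lsape}, let the columns be processed by
decreasing insertion cost. Then, uniformly in $m\ge n+\sqrt n$,
\[
\E N\sim m+\sqrt{\pi/6}\;n^{3/2}.
\]
Apart from the sort, the expected time is $\Theta(nm+n^{5/2})$.
\end{theorem}
\begin{proof}
Number the columns in this order, which does not change the distribution of the
substitution costs. The differences $c_{\epsilon,k}-c_{\epsilon,k+1}$ are
independent and exponential with rates $\alpha k$. Let $J=\lceil n^{1/4}\rceil$.
With overwhelming probability, the following all hold:
\begin{enumerate}
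\item[$\bullet$] $c_{\epsilon,n+1}-c_{\epsilon,n+J}>2\zeta$;
\item[$\bullet$] each of the first $n+1$ columns has a substitution cost below
$\zeta$;
\item[$\bullet$] for the LSAP on the first $n$ columns, all $v_j$ stay below
$\zeta$, and the distances $q$ of all the sets $[n]\setminus\{j\}$ are below
$\zeta$ (Lemma~\ref{lem-small}).
\end{enumerate}
Since $N=O(nm)$ always, the complementary event contributes $o(m)$ to the mean.
Assume the three properties. The first $n$ searches are then those of the LSAP, and
they assign all the rows. In particular there is no second phase.

Search $n+1$ ends with a tight pair $(\epsilon,l)$, so $v_l\ge c_{\epsilon,n+1}$.
By feasibility, some row $i$ then has $u_i\le\zeta-c_{\epsilon,n+1}$. The pairs of
$M_{[n]}$ are still tight. Let $j$ be the column of $i$ in $M_{[n]}$, and
$S=[n]\setminus\{j\}$. In the LSAP, the least cost of assigning $S$ to
$\cU\setminus\{y\}$ is $A(S)+q_y$. It is at least $\sum_\cU u-u_y+\sum_Sv$, with
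equality for $y=i$. Hence $u_y-u_i\ge q_i-q_y>-\zeta$. This argument applies to any
two rows, so all the values of $u$ on $\cU$ are within $\zeta$ of each other.
Therefore
\[
u_y\le2\zeta-c_{\epsilon,n+1}<-c_{\epsilon,n+J}\qquad\text{for every row }y.
\]
As $u$ never increases, every search $k\ge n+J$ inserts its column after one scan.
The searches in between make $O(nJ)=o(n^{3/2})$ scans. Theorem~\ref{th-lsap} for
the first $n$ searches completes the proof.
\end{proof}

\section*{Conclusion}
We have determined the average complexity of the Hungarian algorithm for the LSAP
and the LSAPE. On square random matrices its exponent is $5/2$, and the leading
term comes from the last searches, when the number of unassigned rows is of order
$\sqrt n$. With edition and exponential costs, the worst-case cubic bound is
reached on average as soon as $m/n$ is a constant larger than $1$, and a sort
restores the exponent $5/2$. The analysis concerns the mean, for the algorithm
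started from the empty assignment. We have not proved that $N$ is concentrated, nor
that the exponent is unchanged by the usual pre-processing steps, which destroy the
exchangeability used in Eq.~\ref{eq-sum}.

\appendix
\section{Proof of Lemma~\ref{lem-env}}\label{app}
Given the urn, $\hat s_i$ is proportional to a sum of $1+g_i$ independent
exponential variables of rate $1$. By Eq.~\ref{eq-D} this uses one variable for
each $i\in[h]$, and at most $D$ further ones. With overwhelming probability,
$D\le\ln^2n$ and the further variables add up to at most $2\ln^2n$. Also with
overwhelming probability, each of the first $h$ variables is at most $\ln^2n$, and
all their partial sums are within $n^{2/3}$ of their means. On this event, if
$h\ge n/2$,
\begin{equation}\label{eq-profile}
\max_i\hat s_i=O\Bigl(\frac{\ln^2n}n\Bigr),\qquad
\hat\Phi_i=1-\frac ih+O(n^{-1/3})\quad(0\le i\le h).
\end{equation}
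We work on this event, with $n$ large and $h\ge1$.

We have $Z=\alpha+r+\sum_{i\ge1}\hat\Phi_i\le W_h=n+\alpha$. Moreover $Z\ge W_h/3$:
this is clear if $h<n/2$, and follows from Eq.~\ref{eq-profile} otherwise. The two
bounds on $\mu$ follow. Since $\hat G_i\ge\hat\Phi_i/W_h$ and
$\hat\Phi_{\max\{i,l\}}\ge\hat\Phi_i\hat\Phi_l$, we get
\[
P(x,y)\ge w_y\hat\Phi_{\ell(y)}/W_h\ge\mu_y/3.
\]
For the upper bound let $i=\ell(x)$, so that
$P(x,y)\le\max\{1,\alpha\}\,\hat G_i/\hat\Phi_i$. If $W_i\ge n/4$, the ratio
$\hat G_i/\hat\Phi_i$ is at most $4/n$. Otherwise $h>3n/4$ and $i<h/3$. Then
Eq.~\ref{eq-profile} gives $\hat\Phi_i\ge1/2$ and
$\hat G_i\le\sum_{l\ge1}\hat s_l/l=O(\ln^3n/n)$. In both cases $P(x,y)\le\eta$.

Finally, suppose that $(n-k)_+/\sqrt n\to\beta$. By Eq.~\ref{eq-D},
$r/\sqrt n\to\beta$ and $h\sim n$. By Eq.~\ref{eq-profile}, $Z\sim n/2$ and
$\sum_y(w_y\hat\Phi_{\ell(y)})^2\sim n/3$. So
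\[
\frac{\mu(B)}\sigma=\frac{\alpha+r}{\bigl(\sum_y(w_y\hat\Phi_{\ell(y)})^2\bigr)^{1/2}}
\longrightarrow\sqrt3\,\beta,
\]
which completes the proof.

\end{document}
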